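# Mass-Independent, Slip-Free Manipulation of Convex Objects along Feasible Paths in Tactile-based Blind Grasping

Claude

*Autonomous unpublished manuscript*

## Abstract

In tactile-based blind grasping, a robotic hand manipulates an unknown object with on-board sensors alone. The guarantee of Shaw-Cortez, Oetomo, Manzie and Choong for this problem is semi-global. Its gains depend on the object, and it assumes that the closed loop never slips or becomes singular. Here, a self-tuning PID law with a load-dependent grip is shown to remove these restrictions. One controller enforces a prescribed exponential error bound, and provably avoids slip and singularities, for smooth convex objects of any mass and inertia and from any initial rolling velocity. Its gain and torque stay bounded when the loads and the reference settle. The result requires a kinematically feasible path of finite length, a squeeze inside the friction cones, and kinematic errors below an explicit threshold. It also requires bounds on the hand, the object's size, the friction and the loads other than the object's weight. Measurement noise and actuator limits are not modeled.

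## 1. Introduction

In-hand manipulation moves an object by rolling it between the fingertips. The hand must drive the object to its target, keep each contact force inside a friction cone, and keep the fingers and contact points inside their workspaces. These requirements conflict. A large corrective force can cause slip, and even a small oscillation can gradually roll a contact off a fingertip.

The conflict is hardest to resolve in *tactile-based blind grasping*, where only joint and tactile measurements are available. A guarantee of the form "for each object, sufficiently large gains exist" is of limited use there, because the hand cannot tell in advance how large is sufficient. This work seeks a controller that is chosen before the object is.

### Related Work

Blind manipulation is usually posed for a virtual frame computed from the joint angles [6, 7]. Shaw-Cortez et al. [1, Theorem 1 and Corollary 1] state that a linear PID law regulates this frame to a set-point, semi-globally and exponentially. Their hand is non-redundant and their disturbances are constant at rest. The absence of slip and singularities is a hypothesis on the closed-loop trajectory.

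Later work added friction constraints and sampling [2], and moving references [3]. Barrier functions enforce slip and workspace constraints in [4], with margins sized to a bound on the model error. The closest result on slip is the adaptive controller of [5], which has a closed-form internal force. It tracks a measured point on the object and keeps its inertial estimates in predefined sets. Recent tactile controllers impose friction constraints through online optimization [8, 9].

For manipulators without contact constraints, linear PID with scalar gains can fail to regulate globally [10], while nonlinear integral action succeeds under model-dependent gain conditions [11]. Model-free gains come from high-gain adaptation [12], its exponentially weighted form [13], and funnel control [14]. Funnel-type laws have been applied to rigidly attached objects [15]. With rolling contacts, however, the contact locations depend on the whole path, and a position funnel does not bound its length. A velocity funnel bounds the length only if its width is integrable, which forces an unbounded gain.

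This paper combines the ideas of [12–14] by placing the barrier on the *accumulated* error. It strengthens the theorem of [1] in four ways.

1. The gains do not depend on the object's mass, its inertia or the initial velocity, and neither does the exponential error bound (Theorem 1). Fixed gains cannot achieve this (Proposition 1).
2. For a feasible path and a sufficiently accurate squeeze, avoidance of slip and singularities is proved, with no upper bound on the mass (Theorem 2). With exact kinematics and contact locations, force closure provides such a squeeze (Corollary 2).
3. Moving references and persistent bounded disturbances are allowed. The time-invariant version of the controller then tracks asymptotically with bounded torque, provided the grasp stays regular, although its gain may diverge.
4. Redundant hands are covered through additional task coordinates.

No earlier guarantee of slip-free convergence that holds for all masses with one controller is known to the author. The new steps are a contact force estimate that is uniform in the object (Lemma 1) and a Lyapunov estimate that is insensitive to how fast the gain grows (Lemma 3).

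### Notation

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $B^\dagger$ is the Moore–Penrose inverse. The matrix of the cross product with $p$ is $(p)\times$. Vectors are expressed in the inertial palm frame unless stated otherwise. Differential inequalities for locally Lipschitz functions hold almost everywhere.

## 2. System Model

### 2.1. Hand-Object System

A fully actuated hand with joint vector $q\in\mathbb R^m$ touches a rigid object with $n\ge3$ fingertips, where $m\ge3n$. There are no other contacts.

**Assumption 1.** The fingertips are smooth convex bodies whose principal curvatures are at least $1/R$. The object is a smooth convex body of diameter at most $\ell$. Its mass distribution is arbitrary, with a positive definite inertia tensor. Each friction coefficient is at least $\mu>0$.

Let $z$ consist of $q$ and the position and rotation matrix of a frame fixed to the object. Let $\pi_i$ be the $i$th contact point in fingertip coordinates. It depends smoothly on $z$, because the relative curvature is positive definite [16, 17]. Define
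$$y=(q,\pi_1,\dots,\pi_n).$$
This vector determines the contact positions $p_{c_i}$, the unit normals $\nu_i$ pointing into the object, and the hand Jacobian $J\in\mathbb R^{3n\times m}$. It also determines the grasp map and the friction cone,
$$G=\begin{bmatrix}I&\cdots&I\\(p_{c_1})\times&\cdots&(p_{c_n})\times\end{bmatrix},\qquad \mathcal K=\{f:\ |f_i-(\nu_i^\top f_i)\nu_i|\le\mu\,\nu_i^\top f_i\ \text{ for all } i\}.$$
None of these functions of $y$ involves the object.

Let $V=(v_o,\omega_o)$ be the object twist at the palm origin. With contact forces $f$ and joint torques $u$, the rolling model is [16]
$$M_h\ddot q+C_h\dot q=u+\tau_e-J^\top f,\qquad M_o(\dot V-a_o)=Gf+w_e,\qquad J\dot q=G^\top V. \tag{1}$$
The inertia matrices $M_h(q)$ and $M_o(z)$ are smooth and positive definite, and $C_h\dot q$ is quadratic in $\dot q$. The vector $a_o$ is the value of $\dot V$ in free flight under the gravity $g$. Thus $w_e$ excludes the object's weight.

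**Assumption 2.** The loads $\tau_e,w_e$ are continuous in $(t,z,\dot q)$ and locally Lipschitz in $(z,\dot q)$. They satisfy $|\tau_e|+|w_e|\le\bar w(1+|\dot q|^2)$.

**Remark 1.** A solution of (1) is called *slip-free* if $f$ stays in the interior of $\mathcal K$. It then obeys unilateral contact and Coulomb's law with every contact sticking. This is the criterion used in [2, 4, 5]. Possible non-uniqueness in rigid-body friction models is not addressed.

### 2.2. Problem Formulation

#### Task Frame Definition

Let $x(q)\in\mathbb R^{6+m-3n}$ be a known smooth task coordinate, and let $X=\partial x/\partial q$. For $m=3n$, it may be the virtual frame of [1], computed from nominal link lengths. For $m>3n$, posture coordinates are appended.

**Assumption 3.** The point $y(0)$ lies in the interior of a compact set $\mathcal Y$. On $\mathcal Y$, the matrix $J$ has rank $3n$, and the equations $J\dot q=G^\top V$, $X\dot q=\dot x$ have a unique solution $(\dot q,V)$ for every $\dot x$.

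**Remark 2.** Interior and boundary are taken in the manifold of all $y$. The set $\mathcal Y$ may also encode joint limits and usable fingertip patches. The motion is not assumed to stay in it.

Write the solution as $\dot q=T(y)\dot x$ and $V=S(y)\dot x$. Both matrices are smooth, and
$$XT=I,\qquad JT=G^\top S,\qquad \operatorname{rank}S=6. \tag{2}$$
The last property holds because $J$ is onto, so every twist is compatible with some $\dot q$.

For a given object, the contact configurations with $y\in\mathcal Y$ form a compact set $\mathcal Z$. On this set the kinematics read $\dot z=\Gamma(z)\dot x$, where $\Gamma$ is smooth and does not involve the mass distribution.

A *hand constant* is a positive number that depends only on the hand, $x(\cdot)$, $\mathcal Y$, $\ell$, $\bar w$ and $g$. Two examples are
$$\bar T=\max_{\mathcal Y}\|T\|,\qquad c_1=\max_{\mathcal Y}\|J^\dagger\|\sqrt{\|M_h\|\,\|M_h^{-1}\|}.$$

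To eliminate $f$, multiply the first two equations of (1) by $T^\top$ and $S^\top$ and add them. This gives
$$M\ddot x=T^\top u+d,\qquad M=M_1+S^\top M_oS,\qquad M_1=T^\top M_hT, \tag{3}$$
where
$$d=T^\top d_h+S^\top w_e+S^\top M_o(a_o-\dot S\dot x),\qquad d_h=\tau_e-C_h\dot q-M_h\dot T\dot x.$$
Although $M$ and $d$ grow with the mass, the following bounds do not.

**Lemma 1.** Under Assumptions 1–3 there are hand constants $L$ and $c_2$ with the following property. Whenever $y\in\mathcal Y$, every solution of (1) satisfies $|\dot y|\le L|\dot x|$ and
$$|f-f_0|\le c_1|u-J^\top f_0|+c_2(1+|\dot x|^2)\qquad\text{for all }f_0\in\operatorname{Ker}G. \tag{4}$$

*Proof.* Let $\omega_i$ be the angular velocity of fingertip $i$. Under rolling, the contact point has the same velocity $v_i$ relative to both surfaces. Let $K_i\ge I/R$ and $K_i'\ge0$ be the shape operators of the fingertip and the object. Differentiating the common normal on each body, as in [17], gives
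$$\dot\nu_i=\omega_i\times\nu_i+K_iv_i=\omega_o\times\nu_i-K_i'v_i.$$
Hence $|\dot\pi_i|=|v_i|\le R|\omega_o-\omega_i|$, which yields $L$. It follows that $\|\dot T\|$ and $\|\dot S\|$ are at most a hand constant times $|\dot x|$.

The center of mass satisfies $|p_o|\le\ell':=\ell+\max_{\mathcal Y}|p_{c_1}|$. The principal moments of any rigid body obey $|I_2-I_3|\le I_1$ and its permutations. Euler's equations therefore give $|\dot\omega_o|\le|\omega_o|^2$ in free flight. Differentiating $v_o=\dot p_o-\omega_o\times p_o$ then gives
$$|a_o-(g,0)|\le2(1+\ell')|V|^2. \tag{5}$$

Next, $M\ge M_1>0$ and $SS^\dagger=I$, so
$$\|M^{-1}\|\le\|M_1^{-1}\|,\qquad M^{-1}S^\top M_o=(I-M^{-1}M_1)S^\dagger.$$
Both matrices are bounded by hand constants. Consequently $|d_h|+|M^{-1}d|$ is at most a hand constant times $1+|\dot x|^2$.

By (2), $T^\top J^\top f_0=S^\top Gf_0=0$. Substituting (3) into $J^\top f=u+d_h-M_hT\ddot x$ gives
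$$J^\top(f-f_0)=M_h^{1/2}(I-B)M_h^{-1/2}(u-J^\top f_0)+d_h-M_hTM^{-1}d,$$
where $B=M_h^{1/2}TM^{-1}T^\top M_h^{1/2}$. Replacing $M$ by $M_1$ in $B$ produces an orthogonal projector, so $0\le B\le I$. Multiplying by the left inverse $(J^\top)^\dagger$ proves (4). ∎

#### Control Objective

Let $r(t)$ be a $C^2$ reference with bounded $\dot r$ and $\ddot r$, and let $e=x-r$. Choose rates $\lambda>\alpha\ge0$ and put
$$E(t)=\mathrm e^{\alpha t},\qquad \sigma=\dot e+\lambda e,\qquad x_d(t)=r(t)+\mathrm e^{-\lambda t}e(0).$$
The curve $x_d$ is the *nominal path*. For a set-point it is the segment from $x(0)$ to $r$.

The data are said to *settle* on $[0,t_1)$ if there are Lipschitz functions $\tau_s(z),w_s(z)$, a constant $c_s$ and a function $b(t)$ such that, for $z\in\mathcal Z$ and $t<t_1$,
$$|\tau_e-\tau_s|+|w_e-w_s|\le c_s(|\dot q|+|\dot q|^2)+b,\qquad |\dot r|+|\ddot r|\le b,\qquad \int_0^{t_1}Eb<\infty. \tag{6}$$
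A set-point with gravity, constant wrenches and viscous joint friction satisfies (6) with $b=0$. On a finite interval all data settle, with $\tau_s=0$, $w_s=0$ and $b$ constant.

**Problem 1.** Find one control law, independent of the object's mass distribution and initial velocity, that keeps the motion slip-free and inside $\mathcal Y$ and drives $e$ to zero at a prescribed rate.

## 3. Proposed Solution

### 3.1. Proposed Controller

As in [1], the torque has a manipulation part and a squeezing part:
$$u=Hu_m+\phi\,h,\qquad \phi=\kappa_0+\kappa_1|u_m|+\kappa_2|\dot x|^2. \tag{7}$$
Here $\kappa_0,\kappa_1,\kappa_2\ge0$. The matrix $H$ and the vector $h$ are Lipschitz functions of the measured components of $y$. Let $\bar H=\max_{\mathcal Y}\|H\|$.

The manipulation part is the PID law
$$u_m=-k\sigma-\zeta,\qquad \dot\zeta=\lambda k\sigma, \tag{8}$$
with the self-tuning gain
$$k=k_0\theta^2,\qquad \dot\theta=\frac{\theta^2E|\sigma|}{\rho},\qquad \theta(0)=1. \tag{9}$$
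The numbers $k_0>0$ and $\rho>0$ are free. Coupling the grip to the load, as in (7), is familiar from human grasping [18] and from [5].

The default choice of $H$ is the Jacobian transpose $H=X^\top$, as in [6]. By (2) it gives $T^\top H=I$ exactly, whatever the kinematic errors. The map used in [1], built from an approximate Jacobian $\hat J$ and an approximate grasp map, is also allowed, subject to (11) below.

The following assumption is needed only for slip prevention.

**Assumption 4.** There are $\beta_0,\gamma>0$ and $\delta\ge0$ such that, at every $y\in\mathcal Y$:

- $v^\top T^\top Hv\ge\beta_0|v|^2$ for all $v$;
- some $f_0\in\operatorname{Ker}G$ satisfies $|h-J^\top f_0|\le\delta$, and the ball of radius $\gamma$ about $f_0$ lies in $\mathcal K$.

Moreover,
$$\delta<\delta^*:=\frac{\beta_0\gamma}{c_1(\beta_0+\bar H\bar T)}. \tag{10}$$

**Remark 3.** The centroid squeeze used in [1] needs only $q$. It is $h=\hat J^\top(\bar p_t-p_{t_i})_{i=1}^n$, where $p_{t_i}(q)$ is a nominal fingertip point and the bar denotes the mean. The vector $f_0=(\bar p_c-p_{c_i})_{i=1}^n$ lies in $\operatorname{Ker}G$. If $\|\hat J-J\|\le\epsilon$ and $|p_{t_i}-p_{c_i}|\le\epsilon$, then
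$$|h-J^\top f_0|\le\epsilon\,\big(|f_0|+\sqrt n\,\|\hat J\|\big).$$
Thus, with $H=X^\top$, Assumption 4 holds when the directions to the centroid lie strictly inside the cones and $\epsilon$ is small enough. The tolerance does not depend on the mass.

### 3.2. Stability Analysis

Substituting (7) into (3) gives $M\dot\sigma=N(z,u_m)+\psi$, where
$$N(z,v)=T^\top Hv+\kappa_1|v|\,T^\top h,\qquad \psi=d+(\kappa_0+\kappa_2|\dot x|^2)T^\top h+M(\lambda\dot e-\ddot r).$$
The analysis requires a number $\beta>0$ such that
$$(v-v')^\top\big(N(z,v)-N(z,v')\big)\ge\beta|v-v'|^2\qquad\text{for all }z\in\mathcal Z\text{ and all }v,v'. \tag{11}$$
For $H=X^\top$ and $\kappa_1=0$, this holds automatically with $\beta=1$. Lemma 4 verifies it for the grip that prevents slip.

In this section, $C$ denotes constants that may depend on the object. The controller does not use them. By compactness, $m_-^2I\le M\le m_+^2I$ on $\mathcal Z$ for some $m_\pm>0$, and $\|\dot M\|\le C|\dot x|$.

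The closed loop is locally Lipschitz in its state. Let $[0,t_f)$ be the maximal interval on which its solution exists with $y$ in the interior of $\mathcal Y$. The next two lemmas concern an interval $[0,t_1)\subseteq[0,t_f)$ on which
$$\int_0^{t_1}E|\sigma|\le\rho. \tag{12}$$

**Lemma 2.** If (12) holds, then on $[0,t_1)$
$$|x-x_d|\le\rho\,\mathrm e^{-\alpha t},\qquad \int_0^{t_1}|\dot x-\dot x_d|\le2\rho,\qquad \int_0^{t_1}E|e|\le\frac{|e(0)|+\rho}{\lambda-\alpha}. \tag{13}$$

*Proof.* Variation of constants gives
$$x-x_d=e-\mathrm e^{-\lambda t}e(0)=\int_0^t\mathrm e^{-\lambda(t-t')}\sigma(t')\,dt'.$$
The first bound follows from $\lambda>\alpha$. Fubini's theorem gives the third bound, and also $\lambda\int|x-x_d|\le\rho$. The second bound then follows from $\dot x-\dot x_d=\sigma-\lambda(x-x_d)$. ∎

When the data settle, the static part of $\psi$ is
$$\psi_s(z)=T^\top\tau_s+S^\top w_s+S^\top M_o(g,0)+\kappa_0T^\top h.$$
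By (11), the map $v\mapsto v-\epsilon(N(z,v)+\psi_s)$ is a contraction for small $\epsilon>0$. Hence $N(z,u^*)+\psi_s(z)=0$ has a unique solution $u^*(z)$. Condition (11) gives $|u^*|\le|\psi_s|/\beta$ and
$$\beta|u^*(z)-u^*(z')|\le|N(z,u^*(z'))-N(z',u^*(z'))|+|\psi_s(z)-\psi_s(z')|,$$
so $u^*$ is Lipschitz on $\mathcal Z$. Define the integrator error $\eta=\zeta+u^*(z)$, and let $\Xi=|(e,\dot e,\eta)|$.

**Lemma 3.** Let Assumptions 1–3 and (11) hold. Apply (7)–(8) with any nondecreasing $C^1$ gain $k(t)\ge k_0$. Suppose that the data settle on $[0,t_1)$ and that (12) holds. Then there are constants $C$ and $k^*$ such that $|\sigma|\le C$ on $[0,t_1)$ and, whenever $k(t_0)\ge k^*$ and $t_0\le t<t_1$,
$$E(t)\Xi(t)+\int_{t_0}^tEk|\sigma|\le C\Big(E(t_0)\Xi(t_0)+\int_{t_0}^tEb\Big). \tag{14}$$
The constants do not depend on the function $k(\cdot)$. They depend on $t_1$, the reference and the initial state only through upper bounds on $\int_0^{t_1}Eb$, $\sup|\dot r|$ and $|(e,\dot e,\zeta)(0)|$.

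*Proof.* Put $\chi=|\sigma|+|e|+b$. By (6), (12) and (13), $\int_0^{t_1}\chi\le C$. Also $|\dot x|\le C\chi$ and $|\dot x|\le|\sigma|+C$. Together with (5) and (6), this gives
$$|\psi-\psi_s|\le C\chi(1+|\sigma|),\qquad |\dot u^*|+\|\dot M\|\le C\chi.$$

Define $\xi=\eta/k$ and $s=\sigma+\xi$, so that $u_m=u^*-ks$. The closed loop becomes
$$M\dot\sigma=N(z,u^*-ks)-N(z,u^*)+\psi-\psi_s,$$
$$\dot\xi=\lambda\sigma+\frac{\dot u^*}{k}-\frac{\dot k}{k}\xi,\qquad \dot\eta=-\lambda\eta+\lambda ks+\dot u^*.$$
By (11), $s^\top(N(z,u^*-ks)-N(z,u^*))\le-\beta k|s|^2$. With $W=(s^\top Ms)^{1/2}$, it follows that
$$\dot W\le-\frac{\beta}{m_+}k|s|+C\chi(1+|\sigma|+W)+m_+\frac{\dot k}{k}|\xi|,\qquad \frac{d}{dt}|\xi|\le C\chi-\frac{\dot k}{k}|\xi|.$$
These inequalities also hold almost everywhere on the zero sets of $W$ and $\xi$, where the respective derivatives vanish.

The terms containing $\dot k$ cancel in $U=W+m_+|\xi|$. Since $|\sigma|\le U/m_-$,
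$$\dot U\le-\frac{\beta}{m_+}k|s|+C\chi(1+U).$$
The value $U(0)$ is bounded because $k(0)\ge k_0$. Grönwall's inequality gives $U\le C$, and hence $|\sigma|\le C$.

Let $a_1=\beta/(2\lambda m_+)$ and $Q=k|s|+|\eta|$. Using $U\le C$ and the equation for $\eta$, there is $C_1>0$ with
$$\frac{d}{dt}(U+a_1|\eta|)\le-a_1\lambda Q+C_1\chi.$$
Set $a_2=C_1/(\lambda-\alpha)$, $c=a_1(\lambda-\alpha)/2$ and $Y=U+a_1|\eta|+a_2|e|$. The bounds $\frac{d}{dt}|e|\le-\lambda|e|+|\sigma|$, $|\sigma|\le Q/k$ and $U\le m_+Q/k$ give
$$\dot Y+\alpha Y\le-2cQ+\frac{\alpha m_++C_1+a_2}{k}\,Q+C_1b.$$
For $k\ge k^*:=(\alpha m_++C_1+a_2)/c$, the right side is at most $-ck|\sigma|+C_1b$.

Finally, $m_-|\sigma|\le U\le m_+(|\sigma|+2|\eta|/k_0)$, so $Y$ and $\Xi$ are comparable uniformly in $k$. Multiplying by $E$ and integrating proves (14). ∎

The first theorem is the global counterpart of [1, Theorem 1].

**Theorem 1.** Let Assumptions 1–3 and (11) hold. Apply (7)–(9) to the rolling model (1), with any $k_0,\rho>0$ and $\lambda>\alpha\ge0$. For every object, every initial rolling velocity and every $\zeta(0)$, the following hold.

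(a) The bounds (13) hold on $[0,t_f)$. In particular,
$$|e(t)|\le(|e(0)|+\rho)\,\mathrm e^{-\alpha t}.$$
Either $t_f=\infty$, or $y$ reaches $\partial\mathcal Y$ at time $t_f$.

(b) If the data settle on $[0,t_f)$, then $k$, $\zeta$, $\dot x$ and $u$ are bounded.

(c) If $\alpha=0$, then $\zeta$, $\dot x$ and $u$ are bounded even if the data do not settle.

(d) In cases (b) and (c), if $t_f=\infty$, then $|(e,\dot e)|=o(\mathrm e^{-\alpha t/2})$.

*Proof.* By (9), $\frac{d}{dt}\theta^{-1}=-E|\sigma|/\rho$. Therefore
$$\int_0^tE|\sigma|=\rho\big(1-\theta(t)^{-1}\big)<\rho,$$
so (12) and (13) hold with $t_1=t_f$. Moreover,
$$\dot\theta=\frac{Ek|\sigma|}{k_0\rho},\qquad |\zeta|\le|\zeta(0)|+\lambda k_0\rho\,\theta. \tag{15}$$

*Part (b).* Lemma 3 bounds $\sigma$. If $k$ never reaches $k^*$, it is bounded. If it does, (14) shows that $Ek|\sigma|$ is integrable, and (15) bounds $\theta$. In both cases (15) bounds $\zeta$, and so $u$ is bounded.

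*Part (a).* If $t_f<\infty$, the data settle on $[0,t_f)$ and (b) applies. The state and its derivative are bounded, so the state has a limit at $t_f$. Maximality forces $y(t_f)\in\partial\mathcal Y$.

*Part (c).* By (b), it suffices to treat $t_f=\infty$. Here $|\psi|\le C(1+|\sigma|^2)$, and (11) gives
$$\sigma^\top N(z,u_m)\le\sigma^\top N(z,-\zeta)\le C|\sigma|\theta.$$
Thus $\Pi=1+\sigma^\top M\sigma$ satisfies $\dot\Pi\le C|\sigma|(\theta+\Pi)$. Since $\int|\sigma|\le\rho$ and $\theta$ is nondecreasing, Grönwall's inequality gives $|\sigma|^2\le C\theta$. This proves the claim if $\theta$ is bounded.

Suppose instead that $\theta\to\infty$. Then $|\sigma|$, $\|\dot M\|$ and $\dot k/k=2\theta|\sigma|/\rho$ are all $o(k)$. From (8),
$$\dot u_m=-kM^{-1}\big(N(z,u_m)+\psi\big)+\Big(\lambda+\frac{\dot k}{k}\Big)(u_m+\zeta),\qquad \dot\zeta=-\lambda(u_m+\zeta).$$
Also $k|\psi|\le Ck+C|\sigma|\,|u_m+\zeta|$. Put $\Omega=(u_m^\top Mu_m)^{1/2}$. Since $N(z,0)=0$, condition (11) gives
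$$\dot\Omega\le k\Big(-\frac{\beta}{m_+}|u_m|+C+o(1)\,(|u_m|+|\zeta|)\Big),\qquad \frac{d}{dt}|\zeta|\le\lambda(|u_m|-|\zeta|).$$
Consider $Z=\max\{\Omega,\,m_-|\zeta|\}$.

- Where $Z=m_-|\zeta|$, one has $|u_m|\le|\zeta|$, so $\dot Z\le0$.
- Where $Z=\Omega$, one has $|\zeta|\le(m_+/m_-)|u_m|$, so $\dot Z\le0$ once $t$ and $Z$ exceed fixed thresholds.

Hence $Z$ is bounded. So are $u_m$, $\zeta$, $\sigma=-(u_m+\zeta)/k$ and $u$.

*Part (d).* In both cases $|\dot\sigma|\le C_2$ for some $C_2>0$. Therefore
$$\frac{|\sigma(t)|^2}{2C_2}\le\int_t^\infty|\sigma|\le\mathrm e^{-\alpha t}\int_t^\infty E|\sigma|=o(\mathrm e^{-\alpha t}).$$
The claim follows from $\dot e=-\lambda e+\sigma$. ∎

**Remark 4.** Suppose, in the manner of [1], that the motion is simply assumed to roll and to stay in the interior of $\mathcal Y$. With $H=X^\top$ and $\kappa_1=0$, Theorem 1 then gives global convergence with no condition on the kinematic errors and no lower bound on the gains.

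It remains to remove that assumption on the trajectory. Under Assumption 4 one has $c_1\delta<\gamma$. Choose the grip gains
$$\kappa_1=\frac{c_1\bar H}{\gamma-c_1\delta},\qquad \kappa_0=\kappa_2=\frac{2c_2}{\gamma-c_1\delta}. \tag{16}$$

**Lemma 4.** Under Assumptions 1–4 and (16), condition (11) holds. Moreover, whenever $y\in\mathcal Y$, the ball of radius $c_2$ about $f$ lies in $\mathcal K$, whatever the values of $u_m$ and $\dot x$.

*Proof.* Since $T^\top J^\top f_0=0$, one has $|T^\top h|\le\bar T\delta$. Thus (11) holds with $\beta=\beta_0-\kappa_1\bar T\delta$, and $\beta>0$ is equivalent to (10).

Applying (4) to the internal force $\phi f_0$ and using (16) gives
$$|f-\phi f_0|\le c_1\bar H|u_m|+c_1\delta\phi+c_2(1+|\dot x|^2)=\gamma\phi-c_2(1+|\dot x|^2).$$
Because $\mathcal K$ is a cone, it contains the ball of radius $\gamma\phi$ about $\phi f_0$. ∎

Define the *lift* of the nominal path by $\dot z_d=\Gamma(z_d)\dot x_d$ with $z_d(0)=z(0)$. This is the purely kinematic rolling motion that follows $x_d$ exactly. The main result can now be stated.

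**Theorem 2.** Let Assumptions 1–4 hold, and apply (7)–(9) with the grip gains (16). Suppose that $\Lambda=\int_0^\infty|\dot x_d|$ is finite and that one of the following holds.

(A) $L(\Lambda+2\rho)<\operatorname{dist}(y(0),\partial\mathcal Y)$.

(B) The lift keeps $y(z_d(t))$ in a compact subset of the interior of $\mathcal Y$ for all $t\ge0$, and $\rho\le\rho^*$. The threshold $\rho^*>0$ depends only on the hand, $\mathcal Y$, the object's shape, $z(0)$ and $x_d$.

Then, for every mass distribution, every initial rolling velocity and every $\zeta(0)$, the solution exists for all $t\ge0$, stays in $\mathcal Y$ and is slip-free. The configuration $z(t)$ converges, and the conclusions of Theorem 1 hold with $t_f=\infty$. In case (A), the controller is also independent of the object's shape.

*Proof.* By Lemma 4, Theorem 1 applies and the motion is slip-free on $[0,t_f)$. By (13), $\int_0^{t_f}|\dot x|\le\Lambda+2\rho$.

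In case (A), Lemma 1 gives $|y(t)-y(0)|\le L(\Lambda+2\rho)$, so $y$ cannot reach $\partial\mathcal Y$.

In case (B), let $\bar\Gamma$ be a bound and $L_\Gamma$ a Lipschitz constant for $\Gamma$ on $\mathcal Z$. Then
$$\frac{d}{dt}|z-z_d|\le\bar\Gamma|\dot x-\dot x_d|+L_\Gamma|\dot x_d|\,|z-z_d|,$$
and so
$$|z-z_d|\le2\rho\,\bar\Gamma\,\mathrm e^{L_\Gamma\Lambda}. \tag{17}$$
The map $z\mapsto y$ is Lipschitz on $\mathcal Z$. Hence $y$ stays away from $\partial\mathcal Y$ when $\rho$ is small. Only kinematic quantities enter this threshold.

In both cases Theorem 1(a) gives $t_f=\infty$. Finally, $z$ converges because $|\dot z|\le\bar\Gamma|\dot x|$ is integrable. ∎

**Remark 5.** The condition on the lift is sharp, apart from lifts that meet or approach $\partial\mathcal Y$ without leaving $\mathcal Y$. Suppose the lift is outside $\mathcal Y$ at some time $t_2$, with the rank conditions of Assumption 3 still valid up to that time. Apply (17) on the compact set $\mathcal Z\cup z_d([0,t_2])$. It shows that no rolling motion from $z(0)$ with sufficiently small $\int|\dot x-\dot x_d|$ stays in $\mathcal Y$, under any controller.

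### 3.3. Gain Tuning

The parameter $\alpha$ sets the decay rate, $\lambda$ sets the speed of approach along $x_d$, and $\rho$ sets the permitted deviation from $x_d$. The initial gain $k_0$ is arbitrary. In (10) and (16), the quantities $c_1,c_2,\bar H,\bar T$ may be replaced by upper bounds, so no exact hand model is needed.

If the gain may depend on the object, the same estimates apply to a linear PID law.

**Corollary 1.** Let Assumptions 1–3 and (11) hold, and let the data settle on $[0,\infty)$. Fix the object, $\rho>0$ and $\Delta>0$. For every sufficiently large constant gain $k$ and all $|(e,\dot e,\zeta)(0)|\le\Delta$, the law (7)–(8) gives (13) and
$$\Xi(t)\le C\mathrm e^{-\alpha t}\Big(\Xi(0)+\int_0^tEb\Big),\qquad t<t_f.$$
Under the further hypotheses of Theorem 2, $t_f=\infty$ and the motion is slip-free.

*Proof.* Take $k\ge\max\{k_0,k^*\}$. On any interval where (12) holds, (14) gives $\int E|\sigma|\le C_3/k$, with $C_3$ independent of $k$ and of the interval. If $k>C_3/\rho$, the integral can never reach $\rho$. Thus (12)–(14) hold on $[0,t_f)$, and the state is bounded. A finite $t_f$ therefore requires $y(t_f)\in\partial\mathcal Y$, and the proof of Theorem 2 applies unchanged. ∎

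**Remark 6.** For $b=0$ and $\alpha>0$, this is semi-global exponential stability, now with slip avoidance proved. The corollary also covers a PID law with zero initial integral, as in [1]:
$$u_m=-k\Big(\dot e+2\lambda e+\lambda^2\int_0^te\Big).$$
This law equals (8) with $\zeta(0)=0$ and the settling reference $r+(1-\lambda t)\mathrm e^{-\lambda t}e(0)$, which then serves as the nominal path.

### 3.4. Extension to Additional Sensing Modalities

With $H=X^\top$ and the squeeze of Remark 3, the controller uses only $q$ and $\dot q$. Tactile sensors also supply the points $\pi_i$, which weakens the requirement on the grasp. Recall that a grasp is force closure exactly when $G$ is onto and $\operatorname{Ker}G$ meets the interior of $\mathcal K$ [16, Chapter 5].

**Corollary 2.** Let Assumptions 1–3 hold. Suppose that $y$ is measured, that the hand kinematics are exact, and that every $y\in\mathcal Y$ is force closure for the coefficient $\mu$. Then Assumption 4 holds with $H=X^\top$, $\delta=0$ and a smooth $h$. If $m=3n$, the coordinate $x$ in Theorems 1 and 2 may also be taken to be the true displacement of the object, in a chart of $SE(3)$.

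*Proof.* Following the barrier approach to grasp forces [19], let $f_0(y)$ minimize
$$\tfrac12|f|^2-\sum_{i=1}^n\log\Big(\mu^2(\nu_i^\top f_i)^2-|f_i-(\nu_i^\top f_i)\nu_i|^2\Big)$$
over $\operatorname{Ker}G\cap\operatorname{int}\mathcal K$. The logarithmic terms are the standard convex barriers of second-order cones. The objective is therefore strongly convex and diverges at the boundary, so the minimizer exists and is unique.

Since $G$ has full row rank, the implicit function theorem applied to the Lagrange conditions shows that $f_0$ is smooth. Compactness gives $\gamma>0$. Take $h=J^\top f_0$.

For the last claim, the twist $V=(G^\top)^\dagger J\dot q$ is available to the controller. In chart coordinates $V=P(x)\dot x$ with $P$ invertible, so $x$ is obtained by integration. Append $x$ to $y$, and replace $\mathcal Y$ by its product with a compact neighborhood of $x(0)$ in the chart. The matrices
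$$S=P,\qquad T=J^{-1}G^\top P,\qquad X=P^{-1}(G^\top)^\dagger J$$
are smooth in $y$ and satisfy (2). The proofs above use no other property of the task coordinate. ∎

## 4. Results

Two analytical results show that the hypotheses can be met and that fixed gains do not suffice. No simulations or experiments are reported.

### 4.1. A Blind Grasp

Consider three fingers that each translate along three orthogonal axes and carry spherical tips of radius $R$. Let $q_i$ be the tip centers, so that $J=I$. Initially the centers form an equilateral triangle with circumradius $D>R$ and centroid $\bar q$, and the contact normals point to $\bar q$. Take $x$ to be the virtual frame of the centers, $H=X^\top$ and $h=(\bar q-q_i)_{i=1}^3$.

Suppose the object moves with velocity $v$ at $\bar q$ and angular velocity $\omega_o$. At this configuration the rolling constraint gives
$$\dot q_i=v+(1-R/D)\,\omega_o\times(q_i-\bar q).$$
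The virtual frame therefore has the twist $(v,(1-R/D)\omega_o)$, which determines the object twist. So Assumption 3 holds on a small closed ball $\mathcal Y$ about $y(0)$.

At $y(0)$, the vector $h$ lies in $\operatorname{Ker}G$, inside $\mathcal K$ and at distance $D\mu/\sqrt{1+\mu^2}$ from its boundary. Nearby, let $f_0$ be the orthogonal projection of $h$ onto $\operatorname{Ker}G$. As $\mathcal Y$ shrinks, $\gamma$ can be held at half this distance while $\delta\to0$. Thus Assumption 4 holds on a small enough ball, for any $\mu>0$ and any $R<D$.

By Theorem 2(A), one controller using only $q$ and $\dot q$ reaches every set-point near $x(0)$ without slip. It does so for every object in Assumption 1 that fits this grasp, and the neighborhood of set-points is the same for all of them.

### 4.2. Comparison with Fixed Gains

**Proposition 1.** Let Assumptions 1–3 hold, with $m=3n$ and $g\ne0$. Suppose that, while $y\in\mathcal Y$, a controller satisfies
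$$|u(t)|\le F\Big(t+\sup_{t'\le t}|\dot x(t')|\Big)$$
for a finite nondecreasing function $F$ that is independent of the object. Multiply the density of any object by a sufficiently large factor $\varrho$. Then no rolling motion that starts at rest stays in $\mathcal Y$ for all time.

*Proof.* Suppose a motion stays in $\mathcal Y$, so that $|p_o|\le\ell'$. Choose $t_2$ with $|g|t_2^2/2>2\ell'$.

Consider the initial part of $[0,t_2]$ on which $|\dot p_o|\le|g|t_2+1$ and $|\omega_o|\le1$. There $\dot x=S^{-1}V$, $u$ and $w_e$ are bounded independently of $\varrho$. By (4), so is $f$. The balances of linear and angular momentum give
$$\dot p_o=gt+O(1/\varrho),\qquad \omega_o=O(1/\varrho).$$
For large $\varrho$, the two velocity bounds therefore persist until $t_2$, and $|p_o(t_2)-p_o(0)|>2\ell'$. This is a contradiction. ∎

The proposition applies to the PID law of [1] with its centroid squeeze, for any fixed choice of gains.

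## 5. Conclusion

A self-tuning PID law with a load-dependent grip was shown to manipulate smooth convex objects of any mass along feasible paths, with a prescribed exponential error bound. Under an explicit bound on the squeeze error, the absence of slip and singularities is a conclusion of the analysis.

The guarantees concern an ideal continuous-time model. No bound on the torque holds uniformly over all masses. Persistent measurement noise would make the gain (9) grow without limit, so an implementation would need a cap or a dead zone. Those modifications are not analyzed here.
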